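\documentclass[11pt,a4paper]{article}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Necessary and sufficient conditions for transforming the T-congruence Sylvester equation into a generalized Sylvester equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
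Let $A$ and $B$ be real or complex matrices of sizes $m\times n$ and $n\times m$. Satake et al.\ gave two transformations of $AX+X^{\T}B=C$ into a generalized Sylvester equation, each under a range assumption and a spectral assumption. One acts on the equation and the other on the unknown. We determine exactly when a transformation of each kind exists, for all $m$ and $n$ and with no restriction on the coefficients of the new equation. The first kind exists if and only if the rows and columns of the matrices $AX$ with $AX+X^{\T}B=0$ span a space of dimension at most two. The criterion for the second kind is stated in terms of the adjoint equation. If both the equation and the unknown may be changed, and the correspondence may be many-to-one, no assumption is needed: one explicit generalized Sylvester equation yields all solutions and all least squares solutions. The same questions are answered for the conjugate transpose.
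\end{abstract}

\section{Introduction}
The subject of this paper is the matrix equation
\begin{equation}\label{eq:main}
AX+X^{\star}B=C
\end{equation}
with data $A\in\F^{m\times n}$, $B\in\F^{n\times m}$, $C\in\F^{m\times m}$ and unknown $X\in\F^{n\times m}$. Either $\star=\T$ and $\F\in\{\mathbb R,\C\}$, or $\star=*$ (conjugate transpose) and $\F=\C$. The first case, the T-congruence Sylvester equation, is our main concern. It is closely tied to palindromic eigenvalue problems~\cite{BK}.

The consistency of \eqref{eq:main} was characterized in~\cite{W,DD}, and its unique solvability in~\cite{BK,DIPR}. The homogeneous equation and its adjoint were solved by means of the Kronecker canonical form in~\cite{DDGMR,D}. Another line of work seeks to remove $X^\star$ from the equation, so that the theory and software for Sylvester equations become available. Zhou, Lam and Duan~\cite{ZLD} did so for $X=AX^\star B+C$. For square coefficients, Chiang~\cite{C} derived a transpose-free consequence of \eqref{eq:main} when $A-\lambda B^\star$ is regular, and Oozawa et al.~\cite{OSMZ} obtained an equivalent Lyapunov equation under nonsingularity and spectral assumptions. Rectangular coefficients are covered by the following theorem, in which a spectrum is called reciprocal free if $\lambda\mu\ne1$ for all of its elements $\lambda,\mu$.

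\begin{theorem}[Satake et al.~\cite{S19}]\label{thm:old}
Let $\F=\mathbb R$ and $\star=\T$.
\begin{enumerate}
\item[(a)] If $m\ge n$ and $B^\T=SA$ for some $S$ with reciprocal free spectrum, then \eqref{eq:main} has the same solutions as $AX-B^\T XS^\T=C-(SC)^\T$.
\item[(b)] If $m\le n$, $AD=I_m$, and $S:=B^\T D$ has reciprocal free spectrum, then the substitution $X=Z-DZ^\T B$ is bijective and turns \eqref{eq:main} into $AZ-B^\T ZS^\T=C$.
\end{enumerate}
\end{theorem}

An extension to $\star=*$, again under sufficient conditions and with a view to least squares problems, was given in~\cite{S20}. These results do not say whether a different generalized Sylvester equation can be used when their hypotheses fail. To pose this question, put $\cT_\pm(X):=AX\pm X^\star B$. A \emph{generalized Sylvester operator} is a map
\begin{equation}\label{eq:L}
\cL(Z)=MZN^\T-PZQ^\T,
\end{equation}
where $M,P$ have a common size and $N,Q$ have a common size. The sizes are otherwise arbitrary.

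\begin{definition}\label{def:tr}
A \emph{left transformation} of \eqref{eq:main} is an injective linear map $G$ such that $G\circ\cT_+$ is a generalized Sylvester operator. A \emph{right transformation} is a surjective linear map $\Phi$ such that $\cT_+\circ\Phi$ is a generalized Sylvester operator. For $\star=*$, linear means real-linear.
\end{definition}

In the first case \eqref{eq:main} has the same solutions as $\cL(X)=G(C)$. In the second case its solutions are the matrices $\Phi(Z)$ with $\cL(Z)=C$. Parts (a) and (b) of Theorem~\ref{thm:old} provide a left and a right transformation, respectively.

Our main results, Theorems~\ref{thm:left} and~\ref{thm:right}, characterize all pairs $(A,B)$ for which these transformations exist when $\star=\T$. Theorem~\ref{thm:star} does the same for $\star=*$. The substantial part is necessity, which has to exclude every choice of $M,N,P,Q$. To our knowledge no such necessary condition was known. We also show in Theorem~\ref{thm:all} that the hypotheses of Theorem~\ref{thm:old} can be dropped entirely if a many-to-one correspondence between solutions is accepted.

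Section 2 collects facts on kernels of generalized Sylvester operators. Section 3 contains the results and their proofs, and Section 4 summarizes them.

We write $\|\cdot\|$ for the Frobenius norm and $A^\dagger$ for the Moore--Penrose inverse. For a matrix or a set of matrices, $\col$ and $\row$ denote the spans of all columns and of all transposed rows. For subspaces $V,W$ we put $V\otimes W:=\spn\{vw^\T:v\in V,\ w\in W\}$.

\section{Preliminaries}
We call the kernel of an operator \eqref{eq:L} a \emph{Sylvester space}. If $\cK$ is a Sylvester space, then so are $\{X:X^\T\in\cK\}$, the preimage $\{X:UX\in\cK\}$ for any matrix $U$, and, when $\F=\mathbb R$, the complexification of $\cK$. The notion does not depend on the bases chosen for rows and for columns.

\begin{lemma}\label{lem:basic}
Let $\cK$ be a subspace of $\F^{p\times q}$. It is a Sylvester space in each of the following cases.
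\begin{enumerate}
\item[(i)] $\cK=V\otimes W$ for some subspaces $V,W$. In particular, this holds if $q=1$.
\item[(ii)] There is a plane $W\subset\F^q$ such that $\cK=V_*\otimes\F^q+\bigl(\cK\cap(\F^p\otimes W)\bigr)$, where $V_*:=\{v:vw^\T\in\cK\text{ for all }w\in W\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Use $MX=XQ^\T$, where $M$ is $0$ on $V$ and $I$ on a complement, and $Q$ is $0$ on $W$ and $2I$ on a complement.

(ii) We may take $W=\spn\{e_1,e_2\}$. Write $X=[x_1,\dots,x_q]$, and choose $M,P$ such that $[x_1,x_2,0,\dots,0]\in\cK$ if and only if $Mx_1=Px_2$. Then $\ker M\cap\ker P=V_*$. Hence $\cK$ is defined by $Mx_1=Px_2$ together with $Mx_j=0$ and $Px_j=0$ for $j\ge3$. Each of these equations has the form $MXa=PXb$ with vectors $a,b$, so they are the columns of one equation $MXN^\T=PXQ^\T$.
\end{proof}

Now let $\cK\subset\C^{p\times q}$ be the kernel of \eqref{eq:L}. We call $M-\lambda P$ the first pencil and $Q-\lambda N$ the second pencil, and set
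\[
V_\lambda:=\ker(M-\lambda P),\qquad W_\lambda:=\ker(Q-\lambda N),\qquad V_\infty:=\ker P,\qquad W_\infty:=\ker N.
\]
By Kronecker's theorem~\cite[Ch.~XII]{G}, after changes of bases each of the pairs $(M,P)$ and $(Q,N)$ is a direct sum of zero rows and of blocks of three types. The \emph{width} $d\ge1$ of a block is its number of columns, and $J_d(\mu)$ is a Jordan matrix:
\[
\text{wide: }\bigl([0\ I_{d-1}],[I_{d-1}\ 0]\bigr),\qquad
\text{Jordan: }(J_d(\mu),I_d)\text{ or }(I_d,J_d(0)),\qquad
\text{tall: }\left(\begin{bmatrix}0\\ I_d\end{bmatrix},\begin{bmatrix}I_d\\0\end{bmatrix}\right).
\]
We identify the blocks with the summands in the corresponding decompositions $\C^p=\bigoplus_iV^i$ and $\C^q=\bigoplus_jW^j$. Then
\[
\cK=\bigoplus_{i,j}\cK_{ij},\qquad \cK_{ij}:=\cK\cap(V^i\otimes W^j),\qquad V_\lambda=\bigoplus_i(V_\lambda\cap V^i),
\]
and likewise for $W_\lambda$. We say that $\lambda\in\C\cup\{\infty\}$ is an \emph{eigenvalue} of $V^i$ if $V_\lambda\cap V^i\neq0$; this intersection is then a line. The same term is used for $W^j$. A tall block has no eigenvalue and a Jordan block has one. A wide block has every $\lambda$ as an eigenvalue, with null vector $(1,\lambda,\dots,\lambda^{d-1})^\T$, or $e_d$ if $\lambda=\infty$. We call $\lambda$ \emph{common} if $V_\lambda\ne0$ and $W_\lambda\ne0$. Finally, $V'_\lambda$ is the sum of the spaces $V_\lambda\cap V^i$ over the blocks of width at least two, and $W'_\lambda$ is defined in the same way.

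Part (i) of the next lemma belongs to the known description of such kernels~\cite{K,KP}. We include a proof in the form needed here.

\begin{lemma}\label{lem:kron}
\begin{enumerate}
\item[(i)] If $V^i$ and $W^j$ share no eigenvalue, then $\cK_{ij}=0$ unless one block is tall of width $d$ and the other is wide of width $e\le d$. In that case, in which we call $(i,j)$ a \emph{link}, $\dim\cK_{ij}=d-e+1$, every nonzero element of $\cK_{ij}$ has rank $e$, $\col\cK_{ij}=V^i$, and $\row\cK_{ij}=W^j$.
\end{enumerate}
Assume further that $\cK$ contains no subspace $\spn\{v\}\otimes\C^q$ or $\C^p\otimes\spn\{w\}$ with $v,w\ne0$. Then wide blocks have width at least two, $V_\lambda\cap V_\mu=0$ and $W_\lambda\cap W_\mu=0$ for $\lambda\ne\mu$, and the following hold.
\begin{enumerate}
\item[(ii)] For $v,w\neq0$, we have $vw^\T\in\cK$ if and only if $v\in V_\lambda$ and $w\in W_\lambda$ for some $\lambda$.
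\item[(iii)] For nonzero $v\in V_\lambda$ and $w\in W_\lambda$, the space
\[
E(v,w):=\{x: xw^\T+vy^\T\in\cK\text{ for some }y\}
\]
contains $V_\lambda$. The quotient $E(v,w)/V_\lambda$ has dimension one if $v\in V'_\lambda$ and $w\in W'_\lambda$, and is zero otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Two Jordan blocks with different eigenvalues give $J_d(\mu)X=XJ_e(\nu)^\T$ with $\mu\ne\nu$ or, up to transposition, $X=J_d(0)XJ_e(\nu)^\T$. Either equation forces $X=0$. Otherwise one block is tall, and by transposition we may assume it is $V^i$. Put $x(t):=X^\T(1,t,\dots,t^{d-1})^\T$. Multiplication by $(1,t,\dots,t^d)$ from the left turns the block equation into $(Q-tN)x(t)=0$. If $W^j$ is not wide, then $x=0$. If it is wide of width $e$, then $x(t)=\varphi(t)(1,t,\dots,t^{e-1})^\T$ with a polynomial $\varphi$ of degree at most $d-e$. The columns of $X$ are the coefficient vectors of $\varphi,t\varphi,\dots,t^{e-1}\varphi$, and (i) follows.

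The further assumption gives $\ker M\cap\ker P=0$ and $\ker Q\cap\ker N=0$, which implies the statements preceding (ii).

(ii) The condition is $(Mv)(Nw)^\T=(Pv)(Qw)^\T$. If $Pv=0$, then $Mv\ne0$, and the condition says $Nw=0$. If $Pv\ne0$, the condition forces $Nw\ne0$, and it says that $Mv=\lambda Pv$ and $Qw=\lambda Nw$ for some $\lambda\in\C$.

(iii) The equation is unchanged if $(M,Q)$ is replaced by $(M-\lambda P,Q-\lambda N)$, or if $M,Q$ are interchanged with $P,N$. So we may assume $\lambda=0$. Then $Pv\ne0$ and $Nw\neq0$, and $xw^\T+vy^\T\in\cK$ means $(Mx)(Nw)^\T=(Pv)(Qy)^\T$. Equivalently, $Mx=cPv$ and $Qy=cNw$ for some scalar $c$. The value $c=0$ gives $x\in V_0$. A value $c\ne0$ is possible exactly when $Pv\in\col M$ and $Nw\in\col Q$. The condition $Pv\in\col M$ can be tested block by block. It holds for the null vector of a wide block or of a Jordan block of width at least two, and it fails for a Jordan block of width one. Thus it is equivalent to $v\in V'_0$. The same applies to $w$.
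\end{proof}

\begin{lemma}\label{lem:two}
If $d\ge3$ and $Y\in\C^{d\times d}$, then the space $\{U\in\C^{d\times d}:YU=U^\T Y\}$ has dimension at least two.
\end{lemma}
\begin{proof}
The space contains $I$. For nonsingular $Y$ it also contains $U_Y:=Y^{-1}Y^\T+Y^{-\T}Y$. For $Y=\left[\begin{smallmatrix}0&1\\2&0\end{smallmatrix}\right]\oplus I_{d-2}$ we get $U_Y=\frac52I_2\oplus2I_{d-2}$, which is not scalar. Hence $U_Y$ is not scalar for $Y$ in a nonempty Zariski open set, which is dense. The set of $Y$ for which $U\mapsto YU-U^\T Y$ has nullity at least two is closed, so it contains every $Y$.
\end{proof}

\section{Main results}
The results are expressed through the spaces
\begin{align*}
\cK_\pm&:=\ker\cT_\pm, & \cK_0&:=\cK_+\cap\cK_-=\{X:AX=0,\ B^\star X=0\},\\
\cY&:=\{Y\in\F^{m\times m}:A^\star Y+BY^\star=0\}, & \cY_0&:=\{Y:A^\star Y=0,\ BY^\star=0\}.
\end{align*}

\begin{lemma}\label{lem:ref}
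A left transformation exists if and only if $\cK_+$ is a Sylvester space. A right transformation exists if and only if $\cY$ is a Sylvester space.
\end{lemma}
\begin{proof}
If $G\circ\cT_+=\cL$ with $G$ injective, then $\cK_+=\ker\cL$. Conversely, let $\cK_+=\ker\cL$. Append zero rows to the coefficients of $\cL$ until its values have at least $m^2$ entries. The map $\cT_+(X)\mapsto\cL(X)$ is well defined and injective, and it extends to an injective $G$.

If $\cT_+\circ\Phi=\cL$ with $\Phi$ surjective, then $\cT_+$ and $\cL$ have the same range. Conversely, let the ranges agree. Append zero columns to the coefficients of $\cL$ until its argument has at least $mn$ entries. We can then let $\Phi$ map $\ker\cL$ onto $\cK_+$, and a complement of $\ker\cL$ onto a complement of $\cK_+$, in such a way that $\cT_+\circ\Phi=\cL$.

Finally, use the pairing $\tr(Y^\T C)$ if $\star=\T$, and $\operatorname{Re}\tr(Y^*C)$ if $\star=*$. The annihilator of the range of $\cT_+$ is $\cY$. The annihilator of the range of \eqref{eq:L} is $\{Y:M^\star Y(N^\T)^\star=P^\star Y(Q^\T)^\star\}$, and every Sylvester space in $\F^{m\times m}$ has this form.
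\end{proof}

Nonexistence is therefore a strong statement. If there is no left transformation, then for no consistent $C$ does any generalized Sylvester equation have the solution set of \eqref{eq:main}. If there is no right transformation, then no equation $\cL(Z)=C$ is consistent for the same matrices $C$ as \eqref{eq:main}.

\subsection{A reduction for arbitrary $A$ and $B$}
Put $\Omega:=[B\ \ A^\star]\in\F^{n\times2m}$. Let the columns of $\left[\begin{smallmatrix}N_1\\N_2\end{smallmatrix}\right]$ be an orthonormal basis of $\ker\Omega$, where $N_1$ and $N_2$ have $m$ rows each. Consider the generalized Sylvester equation
\begin{equation}\label{eq:all}
AZN_1+B^\star ZN_2=CN_1+C^\star N_2
\end{equation}
for $Z\in\F^{n\times m}$; it is vacuous if $\ker\Omega=0$. Define
\[
\Pi(Z):=Z+\tfrac12\bigl([R\ \ R^\star]\,\Omega^\dagger\bigr)^\star,\qquad R:=C-AZ-Z^\star B .
\]
Treating $X$ and $X^\star$ as independent unknowns and then averaging is a known device~\cite{W,DD}. Equation \eqref{eq:all} results from eliminating the second unknown, as is done in~\cite{C} for regular pencils. An averaging formula of the same kind as $\Pi$ appears in~\cite{ZLD}. The next theorem applies these ideas to all pairs $(A,B)$ and to inconsistent equations.

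\begin{theorem}\label{thm:all}
Let $A,B,C$ be arbitrary. Let $\mathcal S$ and $\mathcal S'$ be the sets of least squares solutions of \eqref{eq:main} and \eqref{eq:all}, and let $\mu$ and $\mu'$ be the minimal residual norms. Then
\[
\mu'=\sqrt2\,\mu,\qquad \mathcal S'=\mathcal S+\cK_-,\qquad \Pi(\mathcal S')=\mathcal S,
\]
and $\Pi$ is the identity on $\mathcal S$. In particular, \eqref{eq:main} is consistent if and only if \eqref{eq:all} is. Moreover, $\mathcal S'=\mathcal S$ if and only if $\cK_-=\cK_0$.
\end{theorem}
\begin{proof}
Since $BN_1+A^\star N_2=0$, the residual of \eqref{eq:all} at $Z$ is $RN_1+R^\star N_2$. Its norm is
\begin{equation}\label{eq:res}
r(Z)=\bigl\|[R\ \ R^\star](I-\Omega^\dagger\Omega)\bigr\|\le\sqrt2\,\|R\|.
\end{equation}
Put $X:=\Pi(Z)$ and $U:=X-Z$. Then $[R\ \ R^\star](I-\Omega^\dagger\Omega)=[R-2U^\star B\ \ \ (R-2AU)^\star]$. With $F:=C-\cT_+(X)=R-AU-U^\star B$, we have
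\[
R-2U^\star B=F+\cT_-(U),\qquad R-2AU=F-\cT_-(U).
\]
The parallelogram law gives
\begin{equation}\label{eq:id}
r(Z)^2=2\,\|C-\cT_+(\Pi(Z))\|^2+2\,\|\cT_-(\Pi(Z)-Z)\|^2 .
\end{equation}
By \eqref{eq:res} and \eqref{eq:id}, $\mu'=\sqrt2\mu$ and $\mathcal S\subset\mathcal S'$. For $Z\in\mathcal S$, equality holds in \eqref{eq:res}. Hence $[R\ \ R^\star]\Omega^\dagger\Omega=0$, and so $\Pi(Z)=Z$. For $Z\in\mathcal S'$, \eqref{eq:id} gives $\Pi(Z)\in\mathcal S$ and $Z-\Pi(Z)\in\cK_-$. Conversely, every $U\in\cK_-$ satisfies $AUN_1+B^\star UN_2=U^\star(BN_1+A^\star N_2)=0$. This proves $\mathcal S'=\mathcal S+\cK_-$. Since $\mathcal S$ is a translate of $\cK_+$, we have $\mathcal S'=\mathcal S$ exactly when $\cK_-\subset\cK_+$, that is, when $\cK_-=\cK_0$.
\end{proof}

If $B^\T=SA$, the columns of $\left[\begin{smallmatrix}I\\-S^\T\end{smallmatrix}\right]$ lie in $\ker\Omega$, and they produce the equation of Theorem~\ref{thm:old}(a). For $X\in\cK_\pm$, the matrix $Y=AX$ then satisfies $Y=SYS^\T$. Thus the spectral assumption of that theorem implies $\cK_+=\cK_-=\cK_0$.

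\subsection{Left transformations}
In this subsection and the next, $\star=\T$. Define
\[
\omega(A,B):=\dim\sum_{X\in\cK_+}\bigl(\row(AX)+\col(AX)\bigr).
\]
This number can be read off from any basis of $\cK_+$, such as the one given in~\cite{DDGMR}. It is zero under the assumptions of Theorem~\ref{thm:old}(a).

\begin{theorem}\label{thm:left}
For arbitrary $A\in\F^{m\times n}$ and $B\in\F^{n\times m}$, the equation $AX+X^\T B=C$ has a left transformation if and only if $\omega(A,B)\le2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ref}, we must decide when $\cK:=\cK_+$ is a Sylvester space. For $X\in\cK$ we have $B^\T X=-(AX)^\T$, so $\omega$ is the dimension of the span of the rows of all $AX$ and $B^\T X$.

\emph{Sufficiency.} The case $m=1$ is covered by Lemma~\ref{lem:basic}(i). For $m\ge2$, choose a plane $W$ containing these rows, and a complement $W'$ of $W$. Write $X\in\cK$ as $X_1+X_2$ with $\row X_1\subset W$ and $\row X_2\subset W'$. Then $AX_2=B^\T X_2=0$, so $X_2\in\cK_0$ and $X_1\in\cK$. If $vw^\T\in\cK$ for all $w\in W$, then $Av$ is a multiple of every nonzero $w\in W$. Hence $Av=0$, and then $B^\T v=0$. Thus $V_*=\ker A\cap\ker B^\T$, and Lemma~\ref{lem:basic}(ii) applies.

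\emph{Necessity.} Suppose that $\cK$ is a Sylvester space and $\omega\ge3$. Both properties survive complexification, and also restriction of the columns of $X$ to a complement of $\ker A\cap\ker B^\T$. So we may assume $\F=\C$ and $\ker A\cap\ker B^\T=0$. Put
\[
\Sigma:=A+B^\T,\qquad\Delta:=A-B^\T .
\]
Taking symmetric and skew-symmetric parts shows that
\begin{equation}\label{eq:sym}
X\in\cK\iff\Sigma X\text{ is skew-symmetric and }\Delta X\text{ is symmetric}.
\end{equation}
Since $\ker\Sigma\cap\ker\Delta=0$, it follows that
\begin{equation}\label{eq:row}
\row X=\row(\Sigma X)+\row(\Delta X)=\Sigma(\col X)+\Delta(\col X)\qquad(X\in\cK).
\end{equation}
In particular, $\dim\row\cK=\omega$, $m\ge3$ and $n\ge2$.

A skew-symmetric matrix cannot have rank one. Therefore, for $v,w\neq0$,
\begin{equation}\label{eq:one}
vw^\T\in\cK\iff v\in\ker\Sigma\ \text{ and }\ w\in\spn\{\Delta v\}.
\end{equation}
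Here each of $v,w$ determines the other up to a scalar, so all parts of Lemma~\ref{lem:kron} apply to any representation \eqref{eq:L} of $\cK$. By part (ii), for each common $\lambda$ the spaces $V_\lambda$ and $W_\lambda=\Delta V_\lambda$ are lines. Moreover, $\ker\Sigma\setminus\{0\}$ is the disjoint union of the sets $V_\lambda\setminus\{0\}$ over the common $\lambda$.

\emph{Step 1: if the two blocks of a link have the same width $d$, then $d=2$.} Wide blocks have width at least two. By Lemma~\ref{lem:kron}(i), $\cK_{ij}$ is spanned by one matrix $X=X_1X_2^\T$, where the columns of $X_1$ and $X_2$ are bases of $V^i$ and $W^j$. The rows and columns of $AX=-X^\T B$ lie in $W^j$, so $AX=X_2YX_2^\T$ for some $Y\in\C^{d\times d}$. Hence $AX_1=X_2Y$ and $X_1^\T B=-YX_2^\T$, and
\[
\cT_+(X_1UX_2^\T)=X_2(YU-U^\T Y)X_2^\T\qquad(U\in\C^{d\times d}).
\]
For $d\ge3$, Lemma~\ref{lem:two} would give $\dim\cK_{ij}\ge2$, which is false.

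\emph{Step 2: the case $\ker\Sigma=0$.} There is no common eigenvalue. Hence $\cK$ is the sum of the spaces $\cK_{ij}$ over the links, and at most one pencil has wide blocks. By \eqref{eq:row} and a dimension count, $\row X=\Sigma(\col X)$ for all $X\in\cK$. Consequently,
\begin{equation}\label{eq:bal}
\dim\row\cK'=\dim\col\cK'\qquad\text{for every subspace }\cK'\subset\cK .
\end{equation}
By \eqref{eq:bal} and Step 1, both blocks of every link have width two. Since $\omega\ge3$, there are two distinct links $(i,j)$ and $(i',j')$. The blocks $V^i$ and $V^{i'}$ have the same type, so $(i,j')$ is also a link. Thus some two distinct links share a block. The sum of their spaces has row and column spaces of dimensions $2$ and $4$, in some order. This contradicts \eqref{eq:bal}.

\emph{Step 3: the case $\ker\Sigma\neq0$.} Fix a common eigenvalue $\lambda$. Each pencil has at most one wide block, and such a block contains $V_\lambda$ or $W_\lambda$, respectively. There is no link $(i,j)$ with $V^i$ wide. Indeed, \eqref{eq:row} would give $W_\lambda=\Delta V_\lambda\subset W^j$, whereas a tall block has no eigenvalue.

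We claim that there is no link at all, and that there are only finitely many common eigenvalues. This is now clear if the second pencil has no wide block. Suppose it has one, say $W^1$, of width $e$. Every eigenvalue of the first pencil is then common, so it is not an eigenvalue of any $W^j$ with $j\ne1$. By Lemma~\ref{lem:kron}(i), $\cK_{ij}=0$ for $j\ne1$. Hence $\row\cK\subset W^1$ and $e\ge3$.

Let $(i,1)$ be a link. The space $\ker\Sigma$ lies in the sum of the blocks that are not tall. So, by \eqref{eq:row}, $\Sigma$ maps the tall block $V^i$ injectively into $W^1$. The two widths are then equal, contrary to Step 1.

If the first pencil had a wide block, every $\mu\in\C\cup\{\infty\}$ would be common, and the subspace $\Delta(\ker\Sigma)$ would be the union of all the lines $W_\mu$. But this union spans $W^1$ and does not contain $(0,1,0,\dots,0)^\T$, because $e\ge3$. So the first pencil has finitely many eigenvalues, and the claim is proved.

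A subspace that is a finite union of lines is a line. Therefore $\ker\Sigma=V_\lambda$, the eigenvalue $\lambda$ is the only common one, and $\cK=\cK_{ij}$ for the two blocks containing $V_\lambda=\spn\{v\}$ and $W_\lambda=\spn\{w\}$. If $xw^\T+vy^\T\in\cK$, then $(\Sigma x)w^\T$ is skew-symmetric, so $\Sigma x=0$. Thus $E(v,w)=V_\lambda$. By Lemma~\ref{lem:kron}(iii), one of the two blocks has width one. All elements of $\cK$ then have rank at most one, and \eqref{eq:one} gives $\cK=\spn\{vw^\T\}$. Hence $\omega=1$, a contradiction.
\end{proof}

The sufficiency proof makes no claim about the cost of evaluating $G$. When \eqref{eq:main} has at most one solution, an explicit equation is always available.

\begin{proposition}\label{prop:explicit}
Let $\cK_+=0$ and $\Delta=A-B^\T$. If $\ker\Delta=0$, then \eqref{eq:main} and \eqref{eq:all} have the same solutions. Otherwise $\ker\Delta$ is a line $\spn\{v\}$, and there is a vector $y$ with $y^\T\Delta=0$ and $y^\T Av=1$. In that case the two equations have the same solutions once the column
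\begin{equation}\label{eq:extra}
AZy=(I-Avy^\T)A\Delta^\dagger(C-C^\T)y+\tfrac12(y^\T Cy)Av
\end{equation}
is appended to \eqref{eq:all}.
\end{proposition}
\begin{proof}
We use \eqref{eq:sym} throughout. If $\Sigma x=0$, then $x(\Delta x)^\T\in\cK_+$. So $\Delta x=0$, and then $xw^\T\in\cK_+$ for every $w$. Hence $\Sigma$ is injective.

Let $X\in\cK_-$. Then $Y:=\Sigma X$ is symmetric and $\Delta X=\Delta\Sigma^\dagger Y$ is skew-symmetric. Thus $\Delta X=Y\Xi$ with $\Xi:=-(\Delta\Sigma^\dagger)^\T$. The matrix $\Sigma X\Xi=\Delta X$ is skew-symmetric, and $\Delta X\Xi=-\Xi^\T Y\Xi$ is symmetric. Therefore $X\Xi\in\cK_+=0$, and $\Delta X=\Sigma X\Xi=0$. If $\ker\Delta=0$, then $\cK_-=0$, and Theorem~\ref{thm:all} gives the first assertion.

Independent vectors $v_1,v_2\in\ker\Delta$ would give the nonzero element $v_1(\Sigma v_2)^\T-v_2(\Sigma v_1)^\T$ of $\cK_+$. So in the remaining case $\ker\Delta=\spn\{v\}$, $\Sigma v=2Av\neq0$, and $\cK_-\subset\spn\{v(Av)^\T\}$. If $\Sigma v=\Delta x$ for some $x$, then $x(\Sigma v)^\T-v(\Sigma x)^\T$ is a nonzero element of $\cK_+$. Hence $Av\notin\col\Delta$, and $y$ exists.

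A solution $X$ of \eqref{eq:main} satisfies $\Delta Xy=(C-C^\T)y$ and $2y^\T AXy=y^\T Cy$. The first relation gives $Xy\in\Delta^\dagger(C-C^\T)y+\spn\{v\}$, and together with the second it gives \eqref{eq:extra}. Conversely, by Theorem~\ref{thm:all}, every solution of \eqref{eq:all} has the form $X+tv(Av)^\T$ with $X$ a solution of \eqref{eq:main}. Equation \eqref{eq:extra} then forces $t=0$.
\end{proof}

\subsection{Right transformations}
Recall that $\cY=\{Y:A^\T Y+BY^\T=0\}$ and $\cY_0=\ker A^\T\otimes\ker B$. Under the assumptions of Theorem~\ref{thm:old}(b), $\rank A=m$ and $\cY=0$.

\begin{theorem}\label{thm:right}
Let $A\in\F^{m\times n}$ and $B\in\F^{n\times m}$.
\begin{enumerate}
\item[(1)] If $\rank A=m$ or $\rank B=m$, then $AX+X^\T B=C$ has a right transformation if and only if $\dim(\row\cY+\col\cY)\le2$.
\item[(2)] If $\rank A<m$ and $\rank B<m$, then it has a right transformation if and only if at least one of the following holds:
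\begin{enumerate}
\item[(a)] $\cY=\cY_0+\spn\{uu^\T\}$ for some $u\in\F^m$, possibly zero;
\item[(b)] $\dim(\ker A^\T\cap\ker B)=1$ and $\dim(\col A^\T\cap\col B)=1$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
We must decide when $\cY$ is a Sylvester space. Transposing the elements of $\cY$ interchanges the roles of $A^\T$ and $B$. Put $U:=\ker(A^\T+B)$ and $U_0:=\ker A^\T\cap\ker B$. For $v,w\ne0$,
\begin{equation}\label{eq:oneY}
vw^\T\in\cY\iff vw^\T\in\cY_0,\quad\text{or}\quad v\in U\text{ and }w\in\spn\{v\}.
\end{equation}

\emph{Part (1).} Here $\cY_0=0$, so all rank-one elements of $\cY$ are symmetric. Sufficiency follows from Lemma~\ref{lem:basic}, with $V_*=0$ if $m\geq 2$.

For necessity, assume $\rank B=m$ and $\cY\ne0$, and put $S:=B^\dagger A^\T$. Then $Y\in\cY$ if and only if $Y^\T=-SY$ and $(I-BB^\dagger)A^\T Y=0$. Let the columns of $A_1$ be a basis of $\ker\bigl((I-BB^\dagger)A^\T\bigr)$, and put $B_1:=(SA_1)^\T$. Then
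\[
\cY=\{A_1X:A_1X+X^\T B_1=0\}.
\]
If $\cY$ is a Sylvester space, so is $\{X:A_1X\in\cY\}=\{X:A_1X+X^\T B_1=0\}$. Theorem~\ref{thm:left} gives $\dim(\row\cY+\col\cY)=\omega(A_1,B_1)\le2$.

\emph{Part (2), sufficiency of (a).} If $\cY=\cY_0$, use Lemma~\ref{lem:basic}(i). Otherwise $u\in U\setminus U_0$, so $u$ lies in neither $\ker A^\T$ nor $\ker B$. Let $M$ act as $0$ on $\ker A^\T$, as $1$ on $u$, and as $2$ on a complement of their sum. Let $Q$ act as $0$ on $\ker B$, as $1$ on $u$, and as $3$ on a complement. Then $\cY=\{Y:MY=YQ^\T\}$.

\emph{Part (2), sufficiency of (b).} Let $U_0=\spn\{z\}$ and $\col A^\T\cap\col B=\spn\{f\}$. For $Y\in\cY$ we have $A^\T Y=-BY^\T=fs^\T$ with a unique vector $s$, and the linear map $Y\mapsto s$ has kernel $\cY_0$. Computing $A^\T YB^\T$ in two ways gives $f(Bs)^\T=-(A^\T s)f^\T$, so $s\in U$. Thus
\[
\dim\cY\le\dim\cY_0+\dim U.
\]
Also, $A^\T$ maps $U$ into $\spn\{f\}$ with kernel $U_0$, so $\dim U\in\{1,2\}$.

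If $\dim U=1$, choose $x,y$ with $A^\T x=f=-By$. Then $\cY=\cY_0\oplus\spn\{xz^\T+zy^\T\}$. Define $M$ to be $0$ on $\ker A^\T$, to send $x$ to $z$, and to be the identity on a complement of $\ker A^\T+\spn\{x\}$. Define $Q$ to be $0$ on $\ker B$, to send $y$ to $z$, and to be twice the identity on a complement of $\ker B+\spn\{y\}$. The only shared eigenvalue of $M$ and $Q$ is $0$. At this eigenvalue each has one Jordan block of size two, and all other blocks have size one. Hence the solution space of $MY=YQ^\T$ has dimension $\dim\cY_0+1$. It contains $\cY$, so it equals $\cY$.

If $U=\spn\{z,u\}$ has dimension two, then $\cY=\cY_0\oplus\spn\{zu^\T+uz^\T,\ uu^\T\}$. Build the first pencil from a wide block on the basis $(z,u)$, Jordan blocks of width one and eigenvalue $0$ on a complement of $\spn\{z\}$ in $\ker A^\T$, and tall blocks of width one on a complement of $U+\ker A^\T$. Build the second pencil in the same way from $\ker B$. The two wide blocks contribute the symmetric matrices in $U\otimes U$. The pairs of non-tall blocks involving a Jordan block contribute the rest of $\cY_0$. The tall blocks contribute nothing, by Lemma~\ref{lem:kron}(i). The kernel is therefore $\cY$.

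\emph{Part (2), necessity.} We may complexify. Condition (b) is unaffected. If (a) holds over $\C$ with $uu^\T\notin\cY_0$, then $U\ne U_0$, and any real vector in $U\setminus U_0$ gives (a) over $\mathbb R$ by a dimension count.

So let $\cY$ be a complex Sylvester space with $\cY\ne\cY_0$. Then $\col A^\T\cap\col B\ne0$. In particular $A\ne0$, $B\ne0$, and $m\ge2$. If $\spn\{v\}\otimes\C^m\subset\cY$ with $v\ne0$, then \eqref{eq:oneY} gives $Bw=0$ for all $w\notin\spn\{v\}$, which is impossible. The transposed situation is excluded likewise. Thus all parts of Lemma~\ref{lem:kron} apply to $\cY$.

Fix nonzero $v_0\in\ker A^\T$ and $w_0\in\ker B$, and let $\lambda$ be the value with $v_0\in V_\lambda$ and $w_0\in W_\lambda$. By \eqref{eq:oneY}, $vw_0^\T\in\cY$ if and only if $v\in\ker A^\T$, and $v_0w^\T\in\cY$ if and only if $w\in\ker B$. Hence Lemma~\ref{lem:kron}(ii) gives $V_\lambda=\ker A^\T$ and $W_\lambda=\ker B$. For nonzero $v\in V_\lambda$ and $w\in W_\lambda$, the condition $xw^\T+vy^\T\in\cY$ reads $(A^\T x)w^\T+(By)v^\T=0$. Consequently,
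\begin{equation}\label{eq:E}
\dim E(v,w)/V_\lambda=
\begin{cases}
0&\text{if $v,w$ are independent},\\
\dim(\col A^\T\cap\col B)&\text{otherwise}.
\end{cases}
\end{equation}

Suppose first that $U_0\neq0$. Apply \eqref{eq:E} and Lemma~\ref{lem:kron}(iii) with $v=w\in U_0$. We obtain $\dim(\col A^\T\cap\col B)=1$ and $U_0\subset V'_\lambda\cap W'_\lambda$. For independent $v,w\in U_0$, that lemma would now contradict \eqref{eq:E}. So $\dim U_0=1$, and (b) holds.

Suppose next that $U_0=0$. Then only the first case of \eqref{eq:E} occurs, so $V'_\lambda=0$ or $W'_\lambda=0$. By transposition, assume $V'_\lambda=0$. The first pencil then has no wide block, and $\ker A^\T$ is a sum of Jordan blocks of width one. Let $V''$ be the sum of its other blocks. Then
\[
\cY=\cY_0\oplus\cY',\qquad\cY':=\cY\cap(V''\otimes\C^m)\ne0 .
\]
For $Y\in\cY'$ we have $\rank(BY^\T)=\rank(A^\T Y)=\rank Y$, so $\row Y\cap W_\lambda=0$. The row space of a nonzero matrix in a link would be a wide block of the second pencil, and such a block meets $W_\lambda$. Thus no link contributes to $\cY'$. By Lemma~\ref{lem:kron}(i), only pairs of blocks that share an eigenvalue $\mu\ne\lambda$ contribute.

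For each common $\mu\ne\lambda$, \eqref{eq:oneY} shows that $V_\mu=W_\mu$ is a line in $U$. Conversely, every nonzero vector of $U$ lies on such a line. The first pencil has finitely many eigenvalues, so $U=V_\mu=\spn\{u\}$ for a single $\mu$. Hence $\cY'$ comes from a single pair of blocks.

Since $Bu=-A^\T u\ne0$, the condition $xu^\T+uy^\T\in\cY$ reads
\[
(A^\T x+By)u^\T+(A^\T u)(y-x)^\T=0 .
\]
It forces $y=x+tu$ for some $t$, and then $(A^\T+B)x=0$. Thus $E(u,u)=V_\mu$. By Lemma~\ref{lem:kron}(iii), one block of the pair has width one. All elements of $\cY'$ have rank at most one, so $\cY'=\spn\{uu^\T\}$ by \eqref{eq:oneY}. This is (a).
\end{proof}

\subsection{Consequences and variants}
In the diagonalizable case, the two theorems show exactly how far the reciprocal free assumption can be relaxed.

\begin{corollary}\label{cor:diag}
Let $\star=\T$ and $m=n$. Assume that $A$ is nonsingular and that $S:=B^\T A^{-1}$ is diagonalizable over $\C$, with eigenvalues $s_1,\dots,s_m$. Let $\nu$ be the number of indices $i$ such that $s_i=-1$ or $s_is_j=1$ for some $j\ne i$. If $\nu\le2$, transformations of both kinds exist. If $\nu\ge3$, neither kind exists.
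\end{corollary}
\begin{proof}
For $Y=AX$, the homogeneous equation is $Y+Y^\T S^\T=0$. After a complex congruence it becomes $y_{ij}+s_jy_{ji}=0$ for all $i,j$. A solution with a nonzero entry in row or column $i$ exists exactly for the indices counted by $\nu$. Hence $\omega=\nu$. The transposes of the elements of $\cY$ are the solutions of the same equation with $S^\T$ in place of $S$. So $\dim(\row\cY+\col\cY)=\nu$ as well.
\end{proof}

For example, let $A=I$. For $B=\operatorname{diag}(2,\frac12,5)$ both transformations exist, although Theorem~\ref{thm:old} does not apply. For $B=\operatorname{diag}(2,\frac12,3,\frac13)$ and for $B=I_3$, neither exists.

The conjugate transpose is simpler, because Sylvester spaces are closed under multiplication by $\mathrm i$.

\begin{theorem}\label{thm:star}
Let $\star=*$. A left transformation exists if and only if $\cK_+=\cK_0$, and in that case \eqref{eq:main} and \eqref{eq:all} have the same solutions and the same least squares solutions. A right transformation exists if and only if $\cY=\cY_0$.
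\end{theorem}
\begin{proof}
We have $\cK_-=\mathrm i\cK_+$. So $\cK_+$ is a complex subspace only if $\cK_+=\cK_-=\cK_0$. Likewise, if both $Y$ and $\mathrm iY$ lie in $\cY$, then $Y\in\cY_0$. Conversely, $\cK_0$ and $\cY_0$ are Sylvester spaces by Lemma~\ref{lem:basic}(i). Now apply Lemma~\ref{lem:ref} and Theorem~\ref{thm:all}.
\end{proof}

Finally, the obstruction is not removed by allowing any fixed number of terms. The proof uses a maximal rank argument going back to Flanders~\cite{F}.

\begin{proposition}\label{prop:terms}
Let $\star=\T$, and replace \eqref{eq:L} in Definition~\ref{def:tr} by operators $Z\mapsto\sum_{i=1}^kM_iZN_i^\T$. For $k=m$, both transformations exist for all $A,B$. For $k<m$, the equation $X+X^\T=C$ has neither.
\end{proposition}
\begin{proof}
The proof of Lemma~\ref{lem:ref} works for every $k$. Any subspace of $\F^{p\times m}$ is defined by an equation $\sum_{i=1}^mM_iXe_i=0$, which proves the first assertion.

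For $A=B=I_m$, both $\cK_+$ and $\cY$ are the space of skew-symmetric matrices. Suppose that this space is the kernel of an operator with $k<m$ terms. The $(a,b)$ entry of the image of $vw^\T$ is $(M^{(a)}v)^\T(N^{(b)}w)$. Here the $k\times m$ matrix $M^{(a)}$ collects the $a$th rows of $M_1,\dots,M_k$, and $N^{(b)}$ is defined likewise. Let $\mathcal M$ and $\mathcal N$ be the spans of the $M^{(a)}$ and of the $N^{(b)}$. Since $vw^\T-wv^\T$ lies in the kernel,
\[
(Mv)^\T(Nw)=(Mw)^\T(Nv)\qquad(M\in\mathcal M,\ N\in\mathcal N).
\]
Choose $N_0\in\mathcal N$ of maximal rank and a nonzero $v\in\ker N_0$. Then $(Mv)^\T N_0=0$ for all $M\in\mathcal M$. Moreover, $Nv\in\col N_0$ for all $N\in\mathcal N$, since otherwise $N_0+tN$ would have larger rank for small $t\ne0$. Hence $(Mv)^\T(Nv)=0$ for all $M,N$. The kernel therefore contains $vv^\T$, which is not skew-symmetric.
\end{proof}

\section{Conclusion}
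Table~\ref{tab} lists the exact conditions that replace the sufficient conditions of Theorem~\ref{thm:old}. Changing only the equation, or only the unknown, is possible precisely when the homogeneous equation, respectively its adjoint, has very few nontrivial solutions. The reduction \eqref{eq:all} has no such limitation. It allows any exact or least squares solver for generalized Sylvester equations with rectangular coefficients to be applied to \eqref{eq:main}. We have not analyzed its behavior in floating point arithmetic.

\begin{table}[htbp]
\centering
\caption{When $AX+X^\star B=C$ reduces to a generalized Sylvester equation.}\label{tab}
\begin{tabular}{l||c|c}
\hline
Kind of reduction & $\star=\T$ & $\star=*$\\
\hline\hline
Left transformation & iff $\omega(A,B)\le2$ (Th.~\ref{thm:left}) & iff $\cK_+=\cK_0$ (Th.~\ref{thm:star})\\
Right transformation & iff the criterion of Th.~\ref{thm:right} holds & iff $\cY=\cY_0$ (Th.~\ref{thm:star})\\
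Equation \eqref{eq:all} followed by $\Pi$ & always (Th.~\ref{thm:all}) & always (Th.~\ref{thm:all})\\
\hline
\end{tabular}
\end{table}

\end{document}
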